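\documentclass{article}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\T}{^\textrm{T}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Characterizing the pairwise ranking losses computable in linearithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We classify piecewise polynomial ranking losses by the cost of summing them
over all pairs of $m$ examples with real valued utility scores. The class of a
loss is read from a $3\times 3$ determinant on the surfaces where the loss
changes its formula. If the determinant vanishes, a constant number of sweeps
with a red-black tree computes the loss and a subgradient in $O(m\log m)$ time
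from the predicted scores. If it does not, the loss is at least as hard as
Hopcroft's point-line problem, and every method that divides the pairs into low
rank blocks needs $\Omega(m^{4/3})$ operations. The latter bound is
unconditional and its exponent is tight. The same gap holds for sums over pairs
of vectors of any fixed dimension, with $m\log^{O(1)}m$ in place of $m\log m$.
We also show that a RankSVM with a smooth utility dependent margin and a fixed
number of features can be trained to high accuracy in near-linear time if the
margin is additive, and that otherwise training is as hard as Hopcroft's problem.
\end{abstract}

\section{Introduction}

A pairwise ranking loss has quadratically many terms, so its use on large data
sets depends on summing the terms without visiting them. For the ranking support
vector machine (RankSVM), \citet{joachims2006} achieved this when the utility
scores take only a few values. \citet{airola2011} removed that restriction. They
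sweep over the predicted scores while keeping the utility scores in a red-black
tree, and obtain the loss and a subgradient in $O(ms+m\log m)$ time for $m$
examples with $s$ non-zero features on average.

Similar methods are known for the squared hinge loss \citep{lee2014}, survival
analysis \citep{polsterl2015}, Kendall's rank correlation \citep{knight1966} and
univariate distance covariance \citep{huo2016}. In each case the formula of a
term is selected by comparing quantities computed from one example with
quantities computed from the other. Sums given in this form can be handled by
range trees \citep{bentley1980}, as developed systematically by
\citet{abokhamis2020}.

These results do not say how far the approach extends. Real valued utility scores
invite losses that use the size of a preference. For example, the unit margin of
RankSVM can be replaced by a function of the two scores $y<y'$, as in margin
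rescaling \citep{tsochantaridis2005}. The tree method adapts at once to the
margin $y'-y$, but no adaptation to $(y'-y)^2$ is evident. One would like to
know, for any proposed loss, whether a fast algorithm exists.

In this work we answer the question for all piecewise polynomial losses, subject
only to a convention on ties. We call the surfaces across which a loss changes
its formula \emph{walls}, and use a determinant to divide them into \emph{flat}
and \emph{curved} ones. If all walls are flat, the loss is computable in
$O(m\log m)$ time, however many walls there are and whatever their degrees. The
algorithm generalizes that of \citet{airola2011} by letting the keys move during
the sweep. A single curved wall makes the loss at least as hard as Hopcroft's
problem of counting incidences between $m$ points and $m$ lines. The best known
exponent for that problem is $4/3$, which is conjectured to be optimal
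\citep{chan2022}. Without any conjecture, we prove an $\Omega(m^{4/3})$ bound for
methods that divide the pairs into low rank blocks. For such methods no loss has
an exponent strictly between $1$ and $4/3$. Both lower bounds, and near-linear
algorithms in the flat case, extend to examples with any fixed number of
attributes, and so to piecewise polynomial two-sample $U$-statistics over pairs.

The closest structural result known to us is due to \citet{basit2021}. They bound
the number of edges in semilinear graphs without large complete bipartite
subgraphs, and show that an o-minimal structure violating an almost linear bound
defines a field. That is a dichotomy for whole families of definable relations,
whereas ours gives the computational cost of each individual loss. Our block
bound extends an argument of \citet{erickson1996} from constant blocks of the
point-line sign matrix to low rank blocks of any curved loss. The determinant is
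the rotational curvature of \citet{phong1986}, and the rescaling in our
reductions is borrowed from harmonic analysis \citep{folland1974}.

Section~\ref{setting} defines the computational problem, and Section~\ref{walls}
introduces flat and curved walls. Section~\ref{algorithms} gives the algorithms.
Section~\ref{lower} proves the lower bounds and derives the classification
(Theorem~\ref{main}) and its counterpart for training (Theorem~\ref{training}).
Section~\ref{conclusion} concludes.

\section{Learning setting}\label{setting}

The training set consists of examples $(\x_i,y_i)\in\R^n\times\R$,
$1\leq i\leq m$. A weight vector $\w$ gives the predicted scores $p_i=\w\T\x_i$.
A \emph{ranking loss} is a function $\ell((p,y),(p',y'))$ that vanishes when
$y\geq y'$. Its empirical risk is
\begin{equation}\label{risk}
R_{emp}(\w)=\frac{1}{N}\sum_{i,j}\ell((p_i,y_i),(p_j,y_j)),
\end{equation}
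where $N$ counts the pairs with $y_i<y_j$. RankSVM uses
$\ell=[y<y']\max(0,1+p-p')$, where brackets denote an indicator. We work with the
following more general functions.

\begin{definition}\label{kernel}
A \emph{kernel} is a function $\ell:\R^d\times\R^d\to\R$ such that
\begin{itemize}
\item[(i)] for some non-zero polynomial $W$, the function $\ell$ equals a
polynomial on each connected component of $\{W\neq0\}$;
\item[(ii)] for some non-empty open cone $K\subseteq\R^{2d}$ and every
$z\in\R^{2d}$, we have $\ell(z+h)\to\ell(z)$ as $h\to0$ within $K$.
\end{itemize}
\end{definition}

No symmetry or definiteness is implied. Condition (ii) says that ties are broken
consistently. It holds for continuous functions, for their products with
$[y<y']$, and for the ranking error $[y<y'][p>p']$. It excludes functions such as
$[\|a-b\|=1]$ that only count exact coincidences.

The \emph{summation problem} for $\ell$ has as input points
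$a_1,\ldots,a_m,b_1,\ldots,b_m\in\R^d$ and real weights
$\omega_1,\ldots,\omega_m$. It asks for
\begin{equation*}
c_i=\sum_{j=1}^m\omega_j\,\ell(a_i,b_j),\qquad 1\leq i\leq m.
\end{equation*}
Our lower bounds on time already hold for the \emph{total}
$\sum_{i,j}\ell(a_i,b_j)$. Arithmetic operations and comparisons of real numbers
have unit cost. The kernel is fixed, and constants may depend on it.

We also use a measure in the spirit of the mosaic rank of
\citet{tyrtyshnikov1996}. The \emph{block cost} of the matrix
$M=(\ell(a_i,b_j))$ is the minimum of
\begin{equation*}
\sum_{A\times B}\bigl(1+\operatorname{rank}M[A,B]\bigr)\bigl(|A|+|B|\bigr)
\end{equation*}
over all families of blocks $A\times B$ covering its entries. It is the size of
the smallest representation that lists blocks and a factorization of each. Range
trees, partition trees and exact hierarchical matrices all give such
representations. The blocks may depend arbitrarily on the data, and finding them
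is not charged.

In \emph{Hopcroft's problem} we are given $m$ points $(u_i,v_i)$ and $m$ lines
$v=u'_ju+v'_j$, all numbers being integers of absolute value at most $U$. The
task is to count the pairs in which the point lies on the line.

\section{Walls of a pairwise loss}\label{walls}

We use three standard facts of real algebraic geometry
\citep{bochnak1998,basu2006}. A \emph{Nash function} is an analytic semialgebraic
function. On a connected domain it satisfies an irreducible polynomial equation.
\begin{itemize}
\item[(F1)] Semialgebraic sets are closed under projection and have finitely many
components, each semialgebraic. Thus a fixed first order condition on boundedly
many real numbers is decided by $O(1)$ polynomial sign tests.
\item[(F2)] Finitely many semialgebraic sets are unions of cells of a finite
cylindrical decomposition. Each cell is the graph of a Nash function, or a band
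between two such functions or $\pm\infty$, over a cell in one variable fewer.
Cells are connected, as are their fibres over any initial set of coordinates. The
cells that are not open lie in the zero set of a non-zero polynomial.
\item[(F3)] Let $P$ be irreducible over $\R$. If $P(z)=0$ and $\nabla P(z)\neq0$,
then $P$ divides every polynomial that vanishes on the zeros of $P$ near $z$. The
set $\{P=0,\nabla P=0\}$ has codimension at least two, so its removal does not
disconnect a connected open set.
\end{itemize}

From now on $W$ has the least degree possible in Definition~\ref{kernel}. In
particular it is square-free. Its irreducible factors are the \emph{walls} of
$\ell$. The next lemma shows that the formula of $\ell$ does change across each
of them.

\begin{lemma}\label{jump}
Let $P$ be a wall and $E$ a polynomial not divisible by $P$. There are a zero
$z_0$ of $P$, an integer $\nu\geq0$ and polynomials $Q,S$ such that $\nabla P$,
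$E$ and $S$ are non-zero at $z_0$, and
\begin{equation}\label{local}
\ell=Q+[P>0]\,P^\nu S
\end{equation}
at all points near $z_0$ where $P\neq0$.
\end{lemma}
\begin{proof}
Call a zero of $P$ ordinary if $\nabla P\neq0$ and $W/P\neq0$ there. Near an
ordinary zero, $\ell$ equals a polynomial $Q^+$ where $P>0$ and a polynomial
$Q^-$ where $P<0$.

Suppose that $Q^+=Q^-$ at every ordinary zero, and let $O$ be a component of
$\{W/P\neq0\}$. Each point of $O\setminus\{P=0,\nabla P=0\}$ has a neighbourhood
in which $\ell$ equals one polynomial outside $\{P=0\}$. This set is connected by
(F3), so the polynomial is the same throughout. By condition (ii), $\ell$ equals
it on all of $O$. Hence $W/P$ satisfies (i), contrary to minimality.

At some ordinary zero we therefore have $Q^+-Q^-=P^\nu S$ with $S$ not divisible
by $P$. Since $P$ does not divide $ES$, fact (F3) gives a nearby ordinary zero at
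which $ES\neq0$.
\end{proof}

By (\ref{local}) and (F3), a wall divides every polynomial satisfying (i). The
walls are thus determined by $\ell$ up to scalar factors.

\begin{definition}\label{flat}
A wall $P(a,b)$ is \emph{mixed} if it depends on both $a$ and $b$. It is
\emph{flat} if it divides
\begin{equation}\label{det}
\det\begin{pmatrix}
0&P_{\eta}&P_{\eta'}\\
P_{\xi}&P_{\xi\eta}&P_{\xi\eta'}\\
P_{\xi'}&P_{\xi'\eta}&P_{\xi'\eta'}
\end{pmatrix}
\end{equation}
for all coordinates $\xi,\xi'$ of $a$ and $\eta,\eta'$ of $b$, where subscripts
denote partial derivatives. Otherwise it is \emph{curved}. A kernel is flat if
all its walls are flat, and curved otherwise.
\end{definition}

For a ranking loss there is just one determinant to check for each wall. Every
wall of the form $f(a)-g(b)$ is flat. This covers the hinge, squared hinge, Huber
and ramp losses with margin $1$ or $y'-y$, and with any polynomial weight on the
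pairs. The wall $P=py'-p'y$ is also flat, since its determinant is $-P$. On the
other hand, the losses
\begin{equation*}
[y<y']\max(0,(y'-y)^2+p-p'),\qquad [y<y']\max(0,1-(y'-y)(p'-p))
\end{equation*}
are curved. In both cases the determinant equals $-2$ on the wall of the hinge.

Let $P_{ab}$ be the $d\times d$ matrix of mixed second derivatives. Expansion
shows that (\ref{det}) equals $-\alpha\T P_{ab}\beta$, where
$\alpha=P_{\xi'}e_\xi-P_\xi e_{\xi'}$ and $\beta=P_{\eta'}e_\eta-P_\eta e_{\eta'}$,
and $e$ denotes a coordinate vector. When $\nabla_aP$ and $\nabla_bP$ are
non-zero, these vectors span their orthogonal complements. At such a zero of a
flat wall we thus have
\begin{equation}\label{geometric}
\alpha\T P_{ab}\beta=0\quad\text{for all }\alpha\perp\nabla_aP,\ \beta\perp\nabla_bP.
\end{equation}
By the product rule, (\ref{geometric}) is preserved when $P$ is multiplied by a
smooth function without zeros.

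\begin{lemma}\label{dependent}
Write $a=(t,x)$ with $t\in\R^{d-1}$ and $x\in\R$. Near a zero of a flat wall $P$
at which $P_x\neq0$, let the zero set be $x=\varphi(t,b)$. Then $\nabla_b\varphi$
and $\nabla_b\varphi_{t_i}$ are linearly dependent for every $i$.
\end{lemma}
\begin{proof}
We may assume $\nabla_b\varphi\neq0$. Apply (\ref{geometric}) to $x-\varphi(t,b)$
with $\alpha=e_{t_i}+\varphi_{t_i}e_x$. It states that every
$\beta\perp\nabla_b\varphi$ is orthogonal to $\nabla_b\varphi_{t_i}$.
\end{proof}

\section{Efficient computation of flat losses}\label{algorithms}

Section~\ref{prel} disposes of ties, and Section~\ref{trees} describes the data
structure. Section~\ref{planar} gives the linearithmic algorithm for $d=2$, and
Section~\ref{higher} treats arbitrary $d$.

\subsection{Preliminaries}\label{prel}

Our algorithms compute their outputs by additions, subtractions and
multiplications. They branch on the data only through the signs of polynomials
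from a fixed finite list, each evaluated at boundedly many input points. We
describe them for inputs in \emph{general position}, meaning that
$E(a_i,b_j)\neq0$ for all $i,j$, where $E$ is a fixed non-zero multiple of $W$.
Symbolic perturbation \citep{edelsbrunner1990} removes this assumption.

\begin{lemma}\label{perturb}
There is a polynomial curve $\gamma=(\gamma_a,\gamma_b)$ with $\gamma(0)=0$ and
the following properties. For every input and all small $\tau>0$, we have
$\gamma(\tau)\in K$, and the points $a_i+\gamma_a(\tau)$, $b_j+\gamma_b(\tau)$
are in general position. For an algorithm of the above kind, the limit as
$\tau\to0^+$ of its output on these points is computable with constant factor
overhead.
\end{lemma}
\begin{proof}
Take a basis $h_1,\ldots,h_{2d}$ with $h_1\in K$ and an integer
$D>\max(1,\deg E)$, and put $\gamma(\tau)=\sum_k\tau^{D^{k-1}}h_k$. Then
$\gamma(\tau)/\tau\to h_1$. Distinct monomials of degree less than $D$ in the
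coordinates of this basis become distinct powers of $\tau$. Hence
$E(z+\gamma(\tau))$ is a non-zero polynomial in $\tau$ for every $z$.

Each test of the algorithm becomes a polynomial in $\tau$ of bounded degree,
whose sign for small $\tau$ is found in constant time. Follow the resulting
branches, but perform the arithmetic on the original input. Along a fixed
sequence of branches the output is a polynomial in the input, so this gives the
limit.
\end{proof}

By condition (ii), the limit is the correct answer for $\ell$. The polynomial $E$
below depends only on $W$, and the algorithms apply unchanged to any function
that is polynomial on each component of $\{W\neq0\}$. Finitely many algorithms
can share one curve $\gamma$, by multiplying their polynomials $E$.

\subsection{Search trees with moving keys}\label{trees}

An \emph{arc} is a continuous function on an open interval. A family of arcs is
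\emph{non-crossing} if any two are equal either everywhere or nowhere on their
common interval. Such arcs keep their vertical order, so they can serve as keys
in a search tree during a sweep \citep{shamos1976}. We also allow a family in
which all arcs are identically $-\infty$.

\begin{algorithm}
\KwIn{non-crossing arcs $\varphi_j$ with vectors $\mathbf{q}_j$, points $(t_i,x_i)$}
\KwOut{$\mathbf{r}_i$, the sum of $\mathbf{q}_j$ over the arcs defined at $t_i$
with $\varphi_j(t_i)<x_i$}
sort the interval endpoints and the numbers $t_i$, placing right endpoints first
and left endpoints last among equal values\;
start with an empty red-black tree\;
\ForEach{event in sorted order}{
\uIf{it is the left endpoint of $\varphi_j$}{insert $\varphi_j$ with the vector $\mathbf{q}_j$\;}
\uElseIf{it is the right endpoint of $\varphi_j$}{delete $\varphi_j$\;}
\Else{let the event be $t_i$\;
$\mathbf{r}_i\leftarrow$ sum of the vectors of the stored arcs below $(t_i,x_i)$\;}
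}
\caption{Sweep}\label{sweep}
\end{algorithm}

\begin{lemma}\label{sweeplemma}
For at most $m$ arcs and $m$ points, vectors of constant length and constant time
comparisons, Algorithm~\ref{sweep} is correct and takes $O(m\log m)$ time.
\end{lemma}
\begin{proof}
When an arc is inserted, it and all stored arcs are defined on a common open
interval. We order them by their values there. The order of two arcs never
changes, so the tree remains a search tree. At the event $t_i$ it contains
exactly the arcs defined at $t_i$.

Store in each node the sum of the vectors in its subtree. A field determined by a
node and its two children can be maintained in $O(\log m)$ time per update
\citep[Theorem~14.1]{cormen2001}. To find $\mathbf{r}_i$, descend from the root.
If the current arc is below the point, add its vector and the sum of its left
subtree, and go right. Otherwise go left. This takes $O(\log m)$ time.
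\end{proof}

\subsection{Loss and subgradient computation}\label{planar}

The main step is to divide the walls into boundedly many non-crossing families.
This is possible because the curves that a flat wall cuts out for different $b$
all solve one of finitely many first order differential equations.

\begin{lemma}\label{decomposition}
Let $\ell$ be flat with $d=2$, and write $a=(t,x)$. Outside the zero set of a
non-zero polynomial, $\ell$ is a finite sum of terms
\begin{equation}\label{term}
[b\in C]\,[t^-(b)<t<t^+(b)]\,[\varphi(t,b)<x]\;Q(a,b).
\end{equation}
Here $Q$ is a polynomial, $C,t^-,t^+,\varphi$ are semialgebraic with infinite
values allowed, and the arcs $\varphi(\cdot,b)$ on $(t^-(b),t^+(b))$, $b\in C$,
are non-crossing.
\end{lemma}
\begin{proof}
Regard $W$ as a polynomial in $x$. Its leading coefficient is a non-zero
polynomial in $(b,t)$. If $W$ involves $x$, so is its discriminant, because $W$
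is square-free. Take a cylindrical decomposition of the $(b,t)$-space, with $t$
last, on whose open cells these polynomials do not vanish.

Over an open cell the real roots of $W$ are simple, and form Nash functions
$\varphi_1<\cdots<\varphi_k$. The $k+1$ bands that they bound are connected, so
$\ell$ equals polynomials $Q_0,\ldots,Q_k$ on them. With $\varphi_0=-\infty$ and
$Q_{-1}=0$, we get
\begin{equation*}
\ell=\sum_{h=0}^k[\varphi_h<x]\,(Q_h-Q_{h-1})
\end{equation*}
over this cell, wherever $W\neq0$.

Let $\varphi$ be one of the roots. By Lemma~\ref{dependent}, the map
\begin{equation*}
\Gamma(b,t)=(t,\varphi(t,b),\varphi_t(t,b))
\end{equation*}
has rank at most two everywhere. By Sard's theorem its image in $\R^3$ has empty
interior. Decompose the image into cylindrical cells, none of which is open.
Refine the decomposition of the $(b,t)$-space so that, for every root, $\Gamma$
maps each new open cell $D$ into a single cell $Z$.

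Consider the projection of $Z$ to the first two coordinates. If it is open, then
$Z$ is the graph of a Nash function $H(t,x)$. All arcs $\varphi(\cdot,b)$ arising
from $D$ then solve $dx/dt=H(t,x)$ within the domain of $H$. By uniqueness of
solutions, two arcs that meet agree on their whole common interval. If the
projection is not open, it is the graph of a function of $t$, since $t$ is not
constant on $D$. All arcs are then restrictions of this function. In both cases
they are non-crossing.

The open cells have the form $\{b\in C,\ t^-(b)<t<t^+(b)\}$, and by (F2) the
other cells lie in the zero set of a non-zero polynomial.
\end{proof}

\begin{theorem}\label{linearithmic}
The summation problem for a flat kernel with $d=2$ is solvable in $O(m\log m)$
time. If the kernel is a ranking loss that is convex in $(p,p')$, then the risk
(\ref{risk}) and a subgradient are computable in $O(ms+m\log m)$ time.
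\end{theorem}
\begin{proof}
By Lemma~\ref{perturb} we may assume general position. Run
Algorithm~\ref{sweep} once for each term (\ref{term}). Every $b_j\in C$
contributes the arc $\varphi(\cdot,b_j)$, with $\mathbf{q}_j$ the coefficient
vector of the polynomial $\omega_jQ(\cdot,b_j)$. All comparisons take constant
time by (F1). The contribution of the term to $c_i$ is the value at $a_i$ of the
polynomial with coefficients $\mathbf{r}_i$. The first claim now follows from
Lemma~\ref{sweeplemma}.

The points $z_i=(p_i,y_i)$ take $O(ms)$ time to form, $N$ is found by sorting,
and the risk is one summation. Let $\ell_p(z)$ and $\ell_{p'}(z)$ be the limits
of the partial derivatives of $\ell$ at $z+\gamma(\tau)$. For a displacement $h$
of the predicted scores alone, convexity gives
\begin{equation*}
\ell(z+h+\gamma(\tau))\geq\ell(z+\gamma(\tau))+\nabla\ell(z+\gamma(\tau))\T h.
\end{equation*}
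Letting $\tau\to0^+$ shows that $(\ell_p,\ell_{p'})$ is a subgradient in
$(p,p')$. Hence
\begin{equation*}
\frac1N\sum_i\Bigl(\sum_j\ell_p(z_i,z_j)+\sum_j\ell_{p'}(z_j,z_i)\Bigr)\x_i
\end{equation*}
is a subgradient of the risk. The derivatives are polynomial on the components of
$\{W\neq0\}$, and flatness is symmetric in $a$ and $b$. The inner sums are
therefore computed by two further runs of the algorithm.
\end{proof}

For RankSVM the wall $1+p-p'$ supplies the interval endpoints, and the wall
$y-y'$ supplies constant keys. The sweep is then essentially that of
\citet{airola2011}.

\subsection{Examples with more attributes}\label{higher}

A loss may also depend on example weights, censoring times or several utility
criteria. For such losses we use a second consequence of flatness.

\begin{lemma}\label{resultant}
For every flat mixed wall $P$ there are polynomials $F(a,\theta)$ and
$G(b,\theta)$, of positive degree in the scalar variable $\theta$, whose
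resultant with respect to $\theta$ is a non-zero multiple of $P$.
\end{lemma}
\begin{proof}
Choose coordinates $x$ of $a$ and $\eta$ of $b$ on which $P$ depends, and write
$a=(t,x)$. Lemma~\ref{jump} with $E=P_xP_\eta$ gives a zero
$z_0=((t_0,x_0),b_0)$ near which the zero set is $x=\varphi(t,b)$, with
$\varphi_\eta\neq0$. By Lemma~\ref{dependent}, every ratio
$\varphi_{\eta'}/\varphi_\eta$ has zero derivative in $t$. Thus
$\nabla_b\varphi(t,b)$ is parallel to $\nabla g(b)$ near $z_0$, where
$g(b)=\varphi(t_0,b)$.

Using $g$ in place of $\eta$ as a local coordinate, we get
$\varphi(t,b)=\Phi(t,g(b))$ for a Nash function $\Phi$ with
$\Phi(t_0,\theta)=\theta$. Solve $x=\Phi(t,\theta)$ as $\theta=f(a)$. Near $z_0$
the wall is then $\{f(a)=g(b)\}$, with $f$ and $g$ non-constant Nash functions.

Let $F(a,f(a))=0$ and $G(b,g(b))=0$ be irreducible equations for them. Both
involve $\theta$. Since $F$ involves $a$ and $G$ does not, they are coprime, and
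their resultant is non-zero. It vanishes on the wall near $z_0$, so it is
divisible by $P$ by (F3).
\end{proof}

\begin{theorem}\label{polylog}
For every flat kernel there is a constant $k$ such that the summation problem is
solvable in $O(m\log^km)$ time and the block cost is $O(m\log^km)$. If no wall is
mixed, then $k=0$ suffices.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{resultant} to all mixed walls. Let $\Omega$ consist of the
points $a$ at which no leading coefficient of a polynomial $F$, and no wall
depending on $a$ alone, vanishes. Define $\Omega'$ likewise for $b$. Order the
complex numbers lexicographically. Listed in this order with multiplicity, the
complex roots of $F(a,\cdot)$ and $G(b,\cdot)$ are semialgebraic functions on
$\Omega$ and $\Omega'$. Let $(f_h,g_h)$, $1\leq h\leq k$, be all pairs formed by
a root of some $F$ and a root of the corresponding $G$. On $\Omega\times\Omega'$,
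\begin{equation}\label{keys}
W(a,b)=0\quad\Longrightarrow\quad f_h(a)=g_h(b)\text{ for some }h.
\end{equation}
Let $E$ be the product of $W$, the leading coefficients and the resultants. In
general position we have $a_i\in\Omega$, $b_j\in\Omega'$ and
$f_h(a_i)\neq g_h(b_j)$.

For each $h$, build a balanced tree whose leaves are the distinct values among
the $f_h(a_i)$ and $g_h(b_j)$, in sorted order. A choice of an internal node and
one of its two sides in each tree defines a block $A\times B$. Here $A$ consists
of the points $a_i$ whose values lie in all the chosen subtrees, and $B$ of the
points $b_j$ whose values lie in all the opposite subtrees. Each pair belongs to
exactly one block, given by the lowest common ancestors of its values. Each point
belongs to $O(\log^km)$ blocks, and nested descent through the trees lists them
in $O(m\log^km)$ time.

Fix a block, and let $\theta_h$ be the largest value in the left subtree of its
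node in tree $h$. Let $X\subseteq\Omega$ be defined by the conditions
$f_h(a)\leq\theta_h$ or $f_h(a)>\theta_h$, according to the chosen sides. Let
$Y\subseteq\Omega'$ be defined by the opposite conditions on $g_h(b)$. Then
$A\subseteq X$ and $B\subseteq Y$, and by (\ref{keys}) the polynomial $W$ has no
zero in $X\times Y$.

The sets $X$ and $Y$ need not be connected. However, they are fibres of finitely
many fixed semialgebraic sets over the parameters $\theta_1,\ldots,\theta_k$. By
(F2) each is divided into $O(1)$ connected parts, and by (F1) the part containing
an input point is found in constant time. Divide $A$ and $B$ accordingly. A
product of two parts is connected and avoids $\{W=0\}$, so $\ell$ is a single
polynomial on it. We identify this polynomial from any one pair.

Each resulting block $A'\times B'$ has bounded rank, and its contribution to the
sums is computed monomial by monomial in $O(|A'|+|B'|)$ time. Lemma~\ref{perturb}
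and condition (ii) extend both conclusions to arbitrary inputs.
\end{proof}

\section{Computational lower bounds}\label{lower}

Section~\ref{setup} shows that every curved wall, suitably magnified, resembles
the incidence relation between points and lines. Section~\ref{results} derives
the lower bounds, and Sections~\ref{classification} and~\ref{margins} combine
them with the algorithms.

\subsection{Points and lines near a curved wall}\label{setup}

\begin{lemma}\label{zoom}
Let $P$ be three times continuously differentiable near a zero $z_0=(a_0,b_0)$ at
which one of the determinants (\ref{det}) is non-zero. There are maps
$a_\delta,b_\delta:\R^2\to\R^d$, polynomial in $\delta$ and in their arguments,
with the following properties. If $U\geq1$, $|u|,|v|,|u'|,|v'|\leq2U$ and
$\delta U>0$ is small enough, then $(a_\delta(u,v),b_\delta(u',v'))$ is within
$O(\delta U)$ of $z_0$, and
\begin{equation}\label{taylor}
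P(a_\delta(u,v),b_\delta(u',v'))=\delta^2\bigl(v-uu'-v'+O(\delta U^3)\bigr).
\end{equation}
Moreover, $a_\delta$ is affine in $v$, with derivative of norm $O(\delta^2)$.
\end{lemma}
\begin{proof}
All derivatives are taken at $z_0$. Both $\nabla_aP$ and $\nabla_bP$ are
non-zero, and there are $\alpha\perp\nabla_aP$ and $\beta\perp\nabla_bP$ with
$\alpha\T P_{ab}\beta=-1$. Choose $\alpha',\beta'$ with $\nabla_aP\T\alpha'=1$
and $\nabla_bP\T\beta'=-1$. Put $\kappa=\frac12\alpha\T P_{aa}\alpha$,
$\kappa'=\frac12\beta\T P_{bb}\beta$, and
\begin{align*}
a_\delta(u,v)&=a_0+\delta u\,\alpha+\delta^2(v-\kappa u^2)\,\alpha',\\
b_\delta(u',v')&=b_0+\delta u'\beta+\delta^2(v'+\kappa'u'^2)\,\beta'.
\end{align*}
In the Taylor expansion of $P$, the linear part is
$\delta^2(v-\kappa u^2-v'-\kappa'u'^2)$. The quadratic part is
$\delta^2(\kappa u^2-uu'+\kappa'u'^2)+O(\delta^3U^3)$, and the remainder is
$O(\delta^3U^3)$. Their sum is (\ref{taylor}).
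\end{proof}

For a curved kernel, apply Lemma~\ref{jump} to a curved wall $P$, with $E$ a
determinant (\ref{det}) that $P$ does not divide. This gives a point $z_0$ at
which both (\ref{local}) and Lemma~\ref{zoom} hold. For a ranking loss we include
$y-y'$ as a factor of $E$, which is allowed because $y-y'$ is not curved. Since
the loss vanishes for $y>y'$, we then have $y<y'$ at $z_0$. Below, $c>0$ denotes
a sufficiently small constant.

\subsection{Lower bounds for summation}\label{results}

\begin{theorem}\label{hopcroft}
For every curved kernel, Hopcroft's problem reduces in $O(m)$ time to computing
$O(1)$ totals with $m$ points on each side. Each total is needed only to additive
error $(mU)^{-O(1)}$. For a curved ranking loss the totals can be replaced by
values of the risk (\ref{risk}) on at most $2m$ examples, at the additional cost
of sorting.
\end{theorem}
\begin{proof}
Let $\nu,Q,S$ be as in (\ref{local}). Put $\delta=c/(m^2U^{2\nu+3})$ and
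$h=1/(\nu+1)$. For $0\leq e\leq\nu+1$ define
\begin{equation*}
\sigma_e=(e-\nu-\tfrac12)h,\qquad
T_e=\sum_{i,j}\ell\bigl(a_\delta(u_i,v_i+\sigma_e),b_\delta(u'_j,v'_j)\bigr).
\end{equation*}
The shifts $\sigma_e$ lie in $(-1,1)$ and are at distance at least $h/2$ from
every integer. Only $\sigma_{\nu+1}=h/2$ is positive.

Let $\zeta=v_i-u_iu'_j-v'_j$, an integer of size $O(U^2)$. By (\ref{taylor}), $P$
has the sign of $\zeta+\sigma_e$ at the pair $(i,j)$ of $T_e$. Also
$S=S(z_0)+O(\delta U)$ there. The value of $\ell-Q$ at this pair is therefore
\begin{equation*}
\delta^{2\nu}\Bigl(S(z_0)\,[\zeta+\sigma_e>0]\,(\zeta+\sigma_e)^\nu
+O(\delta U^{2\nu+1})\Bigr).
\end{equation*}
Take the finite difference of order $\nu+1$ in $e$ of
$[\zeta+\sigma_e>0](\zeta+\sigma_e)^\nu$. If $\zeta\leq-1$, all terms are zero.
If $\zeta\geq1$, the terms are values of a polynomial of degree $\nu$, and the
difference is again zero. If $\zeta=0$, the difference is $(h/2)^\nu$. The same
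difference of $Q$ is $O(\delta^{2\nu+2})$, since its argument moves along a line
in equal steps of length $O(\delta^2)$. Writing $I$ for the number of incidences,
we obtain
\begin{equation*}
\delta^{-2\nu}\sum_{e=0}^{\nu+1}(-1)^{\nu+1-e}\binom{\nu+1}{e}T_e
=S(z_0)(h/2)^\nu I+O(m^2\delta U^{2\nu+1}).
\end{equation*}
The error is $O(c)$, so $I$ is recovered by rounding. This remains true if each
$T_e$ has an error of at most $c\delta^{2\nu}$.

For a ranking loss, regard each point $(p,y)$ as an example with the single
feature $p$, and take $\w=1$. Every $a_i$ has a smaller utility than every $b_j$.
The total is thus the unnormalized risk of the union of the two sets minus the
unnormalized risks of the sets themselves. The normalizers are found by sorting.
\end{proof}

The reduction does not depend on high precision in its inputs. Moving the points
by $\delta^{2\nu+3}$ changes no sign of $P$, and changes each total by
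$O(m^2\delta^{2\nu+3})$. Thus $O(\log(mU))$ bits per coordinate suffice.

\begin{theorem}\label{blocks}
Every curved kernel has inputs of block cost $\Omega(m^{4/3})$.
\end{theorem}
\begin{proof}
We use the grid of \citet{elekes2002}. Let $q=\lfloor(m/2)^{1/3}\rfloor$. Take
the integer points with $1\leq u\leq q$ and $1\leq v\leq2q^2$, and the lines with
integer coefficients $1\leq u'\leq q$ and $1\leq v'\leq q^2$. They have $q^4$
incidences. Map them to $a_\delta(u,v+\frac12)$ and $b_\delta(u',v')$, with
$U=2q^2$ and $\delta=c/U^3$. Adding further points to reach $m$ on each side
cannot lower the block cost.

By (\ref{local}) and (\ref{taylor}), an entry of the matrix of $\ell-Q$ is
non-zero exactly when the point is on or above the line. The matrix of $Q$ has
rank at most a constant $\rho_0$. Consider a block $A\times B$ on which $\ell$
has rank $\rho$, so that $\ell-Q$ has rank at most $\rho+\rho_0$. We claim that
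the block contains at most $D(|A|+|B|)$ incidences, where $D=2(\rho+\rho_0)+1$.

Otherwise, repeatedly delete points and lines with at most $D$ remaining
incidences. A non-empty configuration is left in which every element has at least
$D+1\geq2$ incidences. Fix one of its points $o$, and choose a second point of
the configuration on each of its lines through $o$. At least $\rho+\rho_0+1$ of
the chosen points lie on the same side of the vertical line through $o$. Number
these points and their lines by increasing slope. If they lie to the right, point
$i$ is on or above line $j$ exactly when $j\leq i$. If they lie to the left, this
holds exactly when $j\geq i$. In both cases $\ell-Q$ has a triangular submatrix
of order $\rho+\rho_0+1$ with non-zero diagonal, a contradiction.

Summing the claim over a cover shows that its cost is at least
$q^4/(2\rho_0+2)$.
\end{proof}

The logarithm in Theorem~\ref{linearithmic} is also necessary. We use the bound
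of \citet{benor1983}: in an algebraic computation tree with $k$ real inputs, the
inputs following a given path of length $h$ form a set with $2^{O(k+h)}$
connected components.

\begin{theorem}\label{sorting}
If a kernel has a mixed wall, every algebraic computation tree computing its
total has depth $\Omega(m\log m)$.
\end{theorem}
\begin{proof}
Let the wall $P$ depend on the coordinates $\xi$ of $a$ and $\eta$ of $b$.
Lemma~\ref{jump} gives open boxes $X,Y$ such that $X\times Y$ contains a zero
$z_0$ of $P$, and such that (\ref{local}) holds and $P_\xi P_\eta S\neq0$ on
$X\times Y$. We restrict the input to $X^m\times Y^m$, which takes $O(m)$ tests.

If only $\xi$ and $\eta$ vary, the wall near $z_0$ is the graph of a strictly
monotone function. Thus $m$ distinct nearby values of $\xi$ give $m$ distinct
thresholds for $\eta$. Placing the $b_j$ just above these thresholds in all
possible orders gives $m!$ different sign matrices
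$(\operatorname{sign}P(a_i,b_j))$, each attained on an open set. In each of these
sets choose an input at which no non-zero rational function computed in the tree
vanishes. The set of inputs following the same path is open, and the output is
analytic on it.

By (\ref{local}), the total is not analytic at an input with exactly one pair on
the wall. Every input with a pair $(a_i,b_j)$ on the wall is a limit of such
inputs: first move the other $b$ points off the wall with $a_i$, and then move
the other $a$ points off the wall with all $b$ points. Our open sets therefore
contain no input with a pair on the wall, and the sign matrix is constant on each
of their components. A tree of depth $h$ has at most $3^h$ paths, so
$3^h2^{O(m+h)}\geq m!$.
\end{proof}

\subsection{The classification}\label{classification}

For the upper bound in the curved case we use the following result of
\citet{agarwal2024}, stated for ranges with two degrees of freedom. Fix a
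semialgebraic set $O\subseteq\R^2\times\R^2$ and $\epsilon>0$. Given $m$ points
on each side, the pairs lying in $O$ can be partitioned into blocks with
$\sum(|A|+|B|)=O(m^{4/3+\epsilon})$, in expected time of the same order. Their
model also allows roots of polynomials of bounded degree to be computed at unit
cost.

\begin{theorem}\label{main}
Every kernel with $d=2$ belongs to exactly one of the following classes.
\begin{enumerate}
\item No wall is mixed. Summation takes $\Theta(m)$ time.
\item Some wall is mixed and all walls are flat. Summation takes
$\Theta(m\log m)$ time.
\item Some wall is curved. Summation is at least as hard as Hopcroft's problem.
The worst case block cost is $m^{4/3+o(1)}$, and summation takes
$O(m^{4/3+\epsilon})$ expected time for every $\epsilon>0$.
\end{enumerate}
For arbitrary $d$, the worst case block cost is $m\log^{O(1)}m$ for flat kernels
and $\Omega(m^{4/3})$ for curved ones. Unless Hopcroft's problem is solvable in
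$m^{1+o(1)}$ time, a kernel can be summed in $m^{1+o(1)}$ time if and only if it
is flat.
\end{theorem}
\begin{proof}
Only the upper bounds in the third class do not follow from
Theorems~\ref{linearithmic}--\ref{sorting}. Assign each $z\in\R^4$ to the
component of $\{W\neq0\}$ that contains $z+\gamma(\tau)$ for small $\tau>0$. This
partitions $\R^4$ into finitely many semialgebraic sets, on each of which $\ell$
is a polynomial by condition (ii). Apply the cited result to each set. The blocks
obtained have bounded rank, and are summed as in Theorem~\ref{polylog}.
\end{proof}

For example, the radial Epanechnikov kernel $\max(0,1-\|a-b\|^2)$ of density
estimation is curved for every $d\geq2$, since $P_{ab}$ is twice the identity. The
product of its one-dimensional versions is flat.

The criterion also governs losses with smooth pieces, such as the logistic loss
$[y<y']\log(1+e^{p-p'})$.

\begin{corollary}
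In Definition~\ref{kernel}, allow the pieces to be restrictions of real analytic
functions on $\R^{2d}$, with $W$ still a polynomial. If all walls are flat, the
total for points in a fixed box is computable to additive error $\epsilon$ in
$m\log^{O(1)}(m/\epsilon)$ time, given the Taylor coefficients of the pieces at
finitely many fixed points. Otherwise the conclusion of Theorem~\ref{hopcroft}
holds.
\end{corollary}
\begin{proof}
The gluing argument of Lemma~\ref{jump} applies by the identity theorem. Near an
ordinary zero, $P$ can be used as a coordinate. Hence a non-zero difference
$Q^+-Q^-$ equals $P^\nu S$, with $S$ analytic and non-zero on an open part of the
wall, and (F3) gives $z_0$ in that part. The proof of Theorem~\ref{hopcroft} uses
only the smoothness of $Q$ and $S$.

In the flat case write $\ell=\sum_O\chi_OQ_O$, where $\chi_O$ is the indicator of
a component of $\{W\neq0\}$, with ties resolved by $\gamma$. On each box of a
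sufficiently fine fixed grid, a Taylor polynomial of degree $O(\log(m/\epsilon))$
approximates $Q_O$ within $\epsilon/m^2$. Thus $Q_O$ is approximated by a sum of
$\log^{O(1)}(m/\epsilon)$ products of a function of $a$ and a function of $b$.
Each product requires one weighted summation of $\chi_O$, which the algorithm of
Theorem~\ref{polylog} performs.
\end{proof}

\subsection{Training with utility dependent margins}\label{margins}

A training algorithm need not evaluate the risk, so it could in principle avoid
the preceding lower bounds. For RankSVM we show that it cannot. Let
$\Delta(y,y')$ be a positive, three times continuously differentiable margin,
defined for all $y<y'$ in an open interval. Consider the objective
\begin{equation*}
J(\w)=\frac1N\sum_{y_i<y_j}\max\bigl(0,\Delta(y_i,y_j)+\w\T\x_i-\w\T\x_j\bigr)
+\lambda\|\w\|^2.
\end{equation*}
Training to accuracy $\epsilon\in(0,1)$ means finding $\w$ with
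$J(\w)\leq\min J+\epsilon$. Let $L\geq2$ bound $\lambda$, $1/\lambda$ and all
$\|\x_i\|$.

\begin{theorem}\label{training}
Exactly one of the following cases holds.
\begin{enumerate}
\item The margin has the form $\Delta(y,y')=g(y')-f(y)$. Given the values
$f(y_i)$ and $g(y_i)$, the risk and a subgradient take $O(ms+m\log m)$ time. For
fixed $n$, training takes $O(m\log m\,\log(L/\epsilon))$ time.
\item The derivative $\Delta_{yy'}$ is non-zero somewhere. Hopcroft's problem
then reduces in $O(m\log m)$ time to $O(\log m)$ training problems with $2m$
examples, one feature, and $L,1/\epsilon\leq(mU)^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The horizontal and vertical sections of the domain of $\Delta$ are intervals, so
$\Delta$ has the stated form exactly when $\Delta_{yy'}$ vanishes identically. In
that case use the points $a_i=(p_i-f(y_i),y_i)$ and $b_j=(p_j-g(y_j),y_j)$ with
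the flat kernel $[y<y']\max(0,p-p')$, and proceed as in
Theorem~\ref{linearithmic}. The risk is $2L$-Lipschitz, so the minimizer has norm
at most $L^2$, and $J$ varies by $L^{O(1)}$ on that ball. The ellipsoid method
needs $O(n^2\log(L/\epsilon))$ evaluations of $J$ and a subgradient
\citep[Section~2.2]{bubeck2015}.

Now let $\Delta_{yy'}(y_0,y'_0)\neq0$, and put $\Delta_0=\Delta(y_0,y'_0)$. The
function $P=\Delta(y,y')+p-p'$ vanishes at $((0,y_0),(\Delta_0,y'_0))$, and its
determinant is $\Delta_{yy'}$. Apply Lemma~\ref{zoom} with $\delta=c/(m^2U^3)$.
For $\sigma=\pm\frac12$, form the points $a_\delta(u_i,v_i+\sigma)$ and
$b_\delta(u'_j,v'_j)$. Regard each as an example whose first coordinate is its
feature. Let $I_\sigma$ count the pairs with $v_i+\sigma>u_iu'_j+v'_j$. The
number of incidences is $I_{1/2}-I_{-1/2}$, so it suffices to find $I_\sigma$.

All $m^2$ pairs from the first group to the second occur in $J$, and
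$m^2\leq N\leq2m^2$. At $w=1$, exactly $I_\sigma$ of their hinge arguments are
positive, and all have absolute value at least $\delta^2/4$. Their feature
differences are $-\Delta_0+O(\delta U)$. The signs therefore do not change for
$|w-1|\leq\theta$, where $\theta=\delta^2/(16\Delta_0)$. Within each group the
feature differences are $O(\delta U)$.

For an integer $0\leq k\leq m^2$, take $\lambda=\Delta_0(k+\frac12)/(2N)$. Every
subgradient of $NJ$ on $[1-\theta,1+\theta]$ equals
\begin{equation*}
\Delta_0(k+\tfrac12-I_\sigma)+O(m^2\delta U).
\end{equation*}
It has the sign of $k+\frac12-I_\sigma$ and absolute value at least $\Delta_0/4$.
If $I_\sigma>k$, convexity gives for every $w\leq1$
\begin{equation*}
J(w)\geq J(1)\geq J(1+\theta)+\frac{\Delta_0\theta}{4N}
\geq\min J+\frac{\delta^2}{128m^2}.
\end{equation*}
If $I_\sigma\leq k$, the same lower bound on $J(w)$ holds for every $w\geq1$.
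Training to accuracy $\delta^2/(200m^2)$ thus decides whether $I_\sigma>k$, and
binary search over $k$ finds $I_\sigma$.
\end{proof}

The margins $1$, $y'-y$, $\log(y'/y)$ and $2^{y'}-2^y$ fall in the first case.
The margins $(y'-y)^2$, $\sqrt{y'-y}$ and $\log(1+y'-y)$ fall in the second. Among
smooth margins that depend only on $y'-y$, the first case contains just the
affine ones.

\section{Conclusion}\label{conclusion}

We have given an algebraic test that separates the piecewise polynomial pairwise
losses into those with near-linear algorithms and those that contain Hopcroft's
problem. For ranking losses, the first kind are all computed in linearithmic time
by sweeps with a red-black tree. Unless Hopcroft's problem has an almost linear
algorithm, this one method therefore covers every such loss that any method could
evaluate in almost linear time.

The $m^{4/3}$ lower bound is unconditional for block decompositions only, and for
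general algorithms we have proved a reduction. The hardness results concern exact
or inverse polynomial accuracy, and do not exclude coarse estimates obtained by
sampling pairs. It remains open to classify losses on triples of examples, and
kernels with singularities of the kind treated by fast multipole methods.

\end{document}
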